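# Weighted Multicommodity Flow: Almost-Linear Time in Dimension Two, Linear Programming in Dimension Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix a set of terminals and a nonnegative rational weight for each pair of them. We consider multicommodity flow of maximum total weight in an undirected network with $m$ edges and polynomially bounded integer capacities. Its complexity is determined for every fixed weight. If the tight span of the weight has dimension at most two, a deterministic algorithm finds in $m^{1+o(1)}$ time the exact optimum value and a flow within any inverse polynomial of it. For every other weight, finding such a flow is as difficult as solving polynomially bounded linear programs to high accuracy, under nearly linear time reductions.

Flow with requirements is classified in the same way, for every fixed demand graph. The algorithm also solves the minimum 0-extension problem on every fixed frame exactly, in the same time.

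**KEY WORDS AND PHRASES:** augmenting cycle, linear programming, multicommodity flow, tight span, undirected graph, 0-extension

## 1. Introduction

Two commodities in an undirected network can be routed by single-commodity methods (Hu [13], Itai [15]). Itai also proved that two commodities in a directed network can encode any linear program. Ding, Kyng, and Zhang [7] made that reduction run in nearly linear time. Since one commodity can be routed in almost-linear time [3], this is a meaningful division even though linear programming is polynomial. Itai's concluding table leaves one entry open: undirected networks with more than two commodities. Chen and Ye [4] ask whether such problems can be solved to high accuracy faster than general linear programs.

The general form of the problem gives each pair of terminals a weight $\mu(s,t)$ per unit of flow. Karzanov studied its structure for 0–1 weights [17] and for metrics [18, 19], and Hirai did so for all weights [9, 11, 12]. Optimum solutions with bounded denominators exist for all integer capacities exactly when a polyhedral complex, the *tight span* of $\mu$, has dimension at most two. This class includes all weights on five terminals.

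As far as we know, almost-linear algorithms were available only for cases that reduce to ordinary flows, such as two commodities or equal weights on all pairs [14]. The metric of $K_{2,3}$ already required linear programming or Karzanov's polynomial algorithm [20]. For a fixed number of commodities and $n$ vertices, van den Brand and Zhang [1] need $\tilde O(\sqrt m\,n^{\omega-1/2})$ time. Sherman [22] needs $\tilde O(m/\varepsilon)$ time for relative error $\varepsilon$.

We show that dimension two is also the computational boundary. Section 2 gives an almost-linear algorithm for every fixed weight of dimension at most two. Section 3 shows that every other weight encodes linear programming. This includes three commodities, and so fills the open entry. Section 4 treats flow with requirements.

Hu's augmenting paths carry the sum or the difference of two commodities. Our augmenting cycles do the same, but the pair being carried may change at a vertex. These cycles generate only some of the feasible directions. The main work is to prove that, in dimension two, a suitably centered flow with no good cycle is nearly optimal.

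The cycles are found by the data structure of [2], inside an interior point method modeled on [3]. The geometry of tight spans is due to Dress, Karzanov, Chepoi, and Hirai. The gadget of Section 3 is a sparse version of a construction of De Loera and Onn [6].

## 2. Weights of Dimension at Most Two

**2.1 DEFINITIONS.** A network is an undirected graph $(V,E)$ with $m$ edges, terminals $S\subseteq V$, and positive integer capacities $c_e\le m^{O(1)}$. Vertices outside $S$ are *inner*, and none of them is isolated. A *weight* is a symmetric nonnegative rational function $\mu$ on $S\times S$ with $\mu(s,s)=0$. A *metric* is allowed to have zero distances.

A *multiflow* consists of an $s$–$t$ flow $f_{st}$ of value $F_{st}\ge0$ for each pair of terminals, with $\sum|f_{st}(e)|\le c_e$ on every edge. Its value is $\sum\mu(s,t)F_{st}$, and the maximum value is $\mathrm{OPT}(\mu)$. A multiflow is *$\delta$-optimal* if its value is at least $\mathrm{OPT}(\mu)-\delta$. We always assume $\delta\ge m^{-O(1)}$.

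The weight is fixed, and constants may depend on it. As in [15], an arithmetic operation counts as one step. The norm $\|\cdot\|$ is the maximum norm.

Let
$$P_\mu=\{p\in\mathbb R^S:\ p(s)+p(t)\ge\mu(s,t)\text{ for all }s,t\in S\}.$$
The *tight span* $T_\mu$ is the set of minimal points of $P_\mu$. It is a union of faces, and its dimension is called the *dimension of $\mu$*. There is a nonexpansive retraction $\Phi:P_\mu\to T_\mu$ with $\Phi(p)\le p$ [8, 9].

For a metric, $T_\mu$ is the injective hull [8]. Thus it is geodesic, nonexpansive maps into it extend to any larger domain, and it contains a copy of the tight span of each of its finite subsets.

A *frame* is a connected bipartite graph $\Gamma$ with no isometric cycle of length six or more, oriented so that opposite edges of each 4-cycle point the same way. Let $Z$ be its vertex set, $d$ its undirected distance, and $T=T_d$. The heads of the edges leaving $z$ are the *upper neighbors* of $z$. A *cell* is a maximal subgraph $K_{2,r}$ with $r\ge2$, or an edge contained in no such subgraph.

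We use the following known facts. For (F1)–(F4) see [18, 19, 5].

**(F1)** A cell $K_{2,r}$ has a *bottom* $o$, a *top* $o'$, and *sides* $y_1,\dots,y_r$, with edges $o\to y_j\to o'$. A one-edge cell is written $o\to y_1$. Every $w\in Z$ has a *gate* $g$ in each cell: $d(w,z)=d(w,g)+d(g,z)$ for all $z$ in the cell.

**(F2)** Fix $z\in Z$. The set of neighbors of $z$ in a cell $K_{2,r}$ containing $z$ is a *corner*. Two different corners share at most one vertex, and no three meet pairwise in three different vertices. Let $N_w$ be the set of neighbors of $z$ that are closer to $w$ than $z$ is. If $|N_w|\ge2$, then $N_w$ is a corner. Moreover, $N_w\cap N_{w'}=\emptyset$ if and only if $d(w,w')=d(w,z)+d(z,w')$. In that case $w$ and $w'$ are *opposite* at $z$.

**(F3)** $T$ is a simplicial complex. Its points are
$$p=(1-a)\,d(o,\cdot)+(a-b)\,d(y_1,\cdot)+b\,d(o',\cdot),\qquad 1\ge a\ge b\ge0,\tag{1}$$
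where the cell and its side $y_1$ are arbitrary. In a one-edge cell $b=0$.

**(F4)** A rational metric of dimension at most two has an integer multiple of the form $d(z_u,z_v)$, $u,v\in S$, for some frame and some vertices $z_u\in Z$.

**(F5)** (Hirai [9, 11].) Every weight of dimension at most two has an integer multiple whose tight span is isometric to a subset of $T$, for some frame. Hirai subdivides the tight span into an oriented folder complex of squares and right triangles. Completing each triangle with a free hypotenuse to a square gives the complex of a frame.

For $p$ as in (1) and $0<\lambda<1$, let $[p]_\lambda$ be $o'$ if $\lambda<b$, $y_1$ if $b\le\lambda<a$, and $o$ otherwise. The simplices are consistently ordered, so this depends only on $p$. It is locally constant in $p$ when $\lambda\ne a,b$. We have
$$\int_0^1 d([p]_\lambda,[p']_\lambda)\,d\lambda=\|p-p'\|.\tag{2}$$
Indeed, "$\ge$" holds because $p$ is the average of the functions $d([p]_\lambda,\cdot)$. Within one simplex both sides equal $|a-a'|+|b-b'|$, and following a geodesic gives "$\le$".

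**2.2 THE ALGORITHM.** Until Section 2.5 the weight is a metric, written as in (F4). Put $D=\operatorname{diam}\Gamma+2$.

Identify each $s\in Z$ with the corresponding unit vector of $\mathbb R^Z$. The vectors $\pm s$ are *literals*, and $B$ is the set of sums of two literals. There are two kinds of *rules* $\gamma\in B$:

- $\gamma=s+t$, with reward $r_\gamma=d(s,t)$, where $s=t$ is allowed;
- $\gamma=-2s$, with reward $r_\gamma=-2D$.

Orient the network arbitrarily. A *state* $X$ consists of positive numbers $g_e^\sigma$, one for each edge and literal, and $x_v^\gamma$, one for each inner vertex and rule. Edge $e$ carries the vector $\sum_\sigma g_e^\sigma\sigma$. Let $\operatorname{in}(v)\in\mathbb R^Z$ be the net vector entering $v$. We require
$$\sum_\sigma g_e^\sigma=c_e,\qquad \operatorname{in}(v)=\sum_\gamma x_v^\gamma\,\gamma\quad(v\text{ inner}).$$
The value of the state is
$$F(X)=\sum_{v,\gamma}r_\gamma x_v^\gamma+\sum_{v\in S}\langle d(z_v,\cdot),\operatorname{in}(v)\rangle.$$
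There are $N=O(m)$ variables.

The *auxiliary graph* has a node $(v,\beta)$ for each $v\in V$ and $\beta\in B$, except that all nodes with $v\in S$ are merged into one. Its arcs are as follows.

(a) For each edge $e=(u,v)$ and literals $\sigma\ne\rho$, there is an arc from $(u,\sigma-\rho)$ to $(v,\sigma-\rho)$. A unit of flow on it adds 1 to $g_e^\sigma$ and subtracts 1 from $g_e^\rho$.

(b) For each inner $v$, rule $\gamma$, and $\beta$ with $\beta,\beta+\gamma\in B$, there is an arc from $(v,\beta+\gamma)$ to $(v,\beta)$. A unit of flow on it adds 1 to $x_v^\gamma$.

Arc flows may have either sign. Every circulation preserves the equations of a state. To see this at $v$, multiply the conservation law of $(v,\beta)$ by $\beta$ and sum over $\beta$.

For parameters $\nu,\alpha>0$ define
$$\Psi(X)=\frac{\mathrm{OPT}-F(X)}\nu+\sum_jX_j^{-\alpha},\qquad \ell_j=\nu\alpha X_j^{-1-\alpha}.$$
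If a unit of flow on an arc changes $X$ by the vector $M$, the arc has *gain* $\langle\nabla F+\ell,M\rangle$ and *length* $\sum_j\ell_j|M_j|$. Thus gain is the rate of decrease of $\nu\Psi$. The gain of a circulation is computed with signed arc flows, and its length with their absolute values.

Let $\kappa$ be a small constant, fixed in Lemma 2.4, and put $\kappa_0=\kappa/(8D)$. A state is *stable* if no circulation has gain greater than $\kappa_0$ times its length.

WEIGHTED FLOW ALGORITHM

1. Set $g_e^\sigma=c_e/(2|Z|)$, $x_v^{s+t}=1$, and $x_v^{-2s}=(|Z|+1)/2$. Take $\nu=m^{O(1)}$ large enough that $\mathrm{OPT}-F(X)\le\nu$.
2. Augment along circulations with a good ratio of gain to length until the state is stable.
3. If $\nu>\delta/(9N)$, halve $\nu$ and return to Step 2.
4. Convert the state to a multiflow.

**2.3 CORRECTNESS OF THE ALGORITHM.** We begin with Step 4.

LEMMA 2.1. *A state $X$ can be converted in $O(m\log m)$ time into a multiflow of value at least $F(X)$. In particular, $F(X)\le\mathrm{OPT}$.*

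PROOF. For $s\in Z$, the *$s$-flow* sends $g_e^s$ along $e$ and $g_e^{-s}$ against it. At an inner vertex it is *bought* through the rule $-2s$ and consumed through the rules $s+t$. Decompose it into cycles and paths, cutting at terminals and allowing empty paths.

Join the $s$-paths ending at a rule $s+t$ to the reversed $t$-paths ending there. Join an $s$-path ending at a terminal $v$ to an empty $t$-path, with $t=z_v$. Call the results *$(s,t)$-walks*. Together with the cycles, they carry exactly $c_e$ through each edge $e$.

The price of the $s$-end of a walk is $D$ if it is bought, and $d(z_u,s)$ if it is at a terminal $u$. The $t$-end is priced in the same way. Let $\operatorname{val}(P)$ be $d(s,t)$ minus the two prices, and let cycles have value zero. If $f(P)$ is the amount on $P$, then
$$F(X)=\sum_Pf(P)\operatorname{val}(P).$$
A walk with a bought end has value at most $-2$. A walk between terminals $u,v$ has value at most $d(z_u,z_v)$. So the walks between different terminals form the required multiflow.

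Dynamic trees [23] give the ends and amounts of the $O(m)$ paths. After pairing them, repeat the decomposition and add each amount to the flow of its terminal pair. Q.E.D.

Stability gives a potential for each vertex and each $\beta\in B$. If these potentials were linear in $\beta$, they would be a dual solution. They are only approximately linear, in the following sense.

For an odd function $q:B\to\mathbb R$, put
$$p(\sigma)=q(2\sigma)/2,\qquad \tau^{st}=q(s+t)-d(s,t).$$
Call $q$ a *$\kappa$-point* if $p(s)\le D$ and $\tau^{st}\ge0$ for all $s,t\in Z$, and
$$|q(\beta+s+t)-q(\beta)-q(s+t)|\le\kappa\tau^{st}\quad\text{when }\beta,\ \beta+s+t\in B,\tag{3}$$
$$|q(\sigma+\rho)-p(\sigma)-p(\rho)|\le\kappa\quad\text{for all literals }\sigma,\rho.\tag{4}$$
The $\kappa$-points form a convex set. It contains $q^z(\beta)=\langle d(z,\cdot),\beta\rangle$ for every $z\in Z$.

A *$\kappa$-curve* is a piecewise linear curve of $\kappa$-points, together with piecewise constant *rates* $\ell^\sigma\ge0$, such that
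$$|\dot q(\sigma-\rho)-(\ell^\rho-\ell^\sigma)|\le\kappa(\ell^\rho+\ell^\sigma).\tag{5}$$
Reversing the curve interchanges $\ell^\sigma$ and $\ell^{-\sigma}$. For $\kappa\le1/2$, (5) gives
$$\dot q(\sigma-\rho)\ge\ell^\rho/2-2\ell^\sigma.\tag{6}$$

LEMMA 2.2. *A stable state has $\kappa$-points $q_v$, $v\in V$, with $q_v=q^{z_v}$ at terminals, such that for each edge $e=(u,v)$ the segment from $q_u$ to $q_v$ is a $\kappa$-curve of unit duration with rates $\ell_e^\sigma$.*

PROOF. Give each arc, in each direction, the cost $\kappa_0\cdot\text{length}-\text{gain}$. By stability there is no negative cycle. Hence there are node potentials whose drop along each arc differs from its gain by at most $\kappa_0$ times its length. Normalize the merged node to zero.

Let $q_v(\beta)$ be the potential of $(v,\beta)$ for inner $v$, and put $q_v=q^{z_v}$ at terminals. The arcs (a) give (5). The arcs (b) give
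$$|q_v(\beta+\gamma)-q_v(\beta)-r_\gamma-\ell_v^\gamma|\le\kappa_0\ell_v^\gamma.\tag{7}$$
Both systems are also satisfied by $-q_v(-\beta)$. By averaging we may assume that $q_v$ is odd.

For $\gamma=s+t$, the case $\beta=0$ of (7) gives $|\tau^{st}-\ell_v^\gamma|\le\kappa_0\ell_v^\gamma$. Then $\tau^{st}\ge0$, and (3) follows.

For $\gamma=-2s$, the case $\beta=2s$ gives $p(s)\le D$. Since $2p(s)=\tau^{ss}\ge0$, it also gives $\ell_v^\gamma\le4D$. Comparison with $\beta=s+\rho$ shows that
$$|q_v(\rho+\sigma)-q_v(\rho-\sigma)-2p(\sigma)|\le8D\kappa_0=\kappa.$$
Adding the same relation with $\sigma$ and $\rho$ interchanged gives (4). Q.E.D.

We shall round $\kappa$-points to points of $T$. An error of $\kappa$ per unit of length would be too large, so the error must be charged to the following quantity. A curve has *$(s,t)$-defect at most $\eta$* if
$$\tau^{st}\le\eta\text{ throughout},\qquad\int\ell^s\le\eta,\qquad\int\ell^{-t}\le\eta.$$
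At a given time, say that $w$ *follows $s$* if $\tau^{wt}\le3\eta$, and that $w$ *follows $t$* if $\tau^{sw}\le3\eta$.

LEMMA 2.3. *On a $\frac12$-curve with $(s,t)$-defect at most $\eta$, the integral of $\ell^w$ over the times when $w$ follows $s$ is at most $10\eta$. The same holds for $\ell^{-w}$ over the times when $w$ follows $t$.*

PROOF. By (6), $\dot\tau^{wt}\le2\ell^{-t}-\ell^w/2$. The function $\min(\tau^{wt},3\eta)$ has the same derivative as $\tau^{wt}$ at almost all the times in question, and derivative zero elsewhere. Its total change is at least $-3\eta$. Integration gives the first claim. The second follows by reversing the curve. Q.E.D.

LEMMA 2.4. *For a sufficiently small constant $\kappa$, there is a map $q\mapsto\bar q$ on $\kappa$-points with the following properties.*

*(i) It fixes each $q^z$.*

*(ii) It sends $\kappa$-curves to $\frac12$-curves, increasing the defect and the largest rate by at most a constant factor.*

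*(iii) There is a point $\bar p\in T$, continuous in $q$, with $|\bar q(w+w')-\bar p(w)-\bar p(w')|\le1/16$ for all $w,w'\in Z$.*

PROOF. A *step at $w$* replaces $q(\beta)$ by $q(\beta)-\beta_w\theta$, where $\theta=\frac14\min_y\tau^{wy}$. It fixes each $q^z$. It decreases each $\tau$ by at most one half and leaves the left sides of (3) and (4) unchanged.

Along a curve, replace $\ell^w$ by $\ell^w+\dot\theta$ and $\ell^{-w}$ by $\ell^{-w}-\dot\theta$. This leaves the left side of (5) unchanged. Let $y$ attain the minimum. Applying (5) to both $w-(-y)$ and $y-(-w)$ shows that the new rates lie in
$$[\ell^w/2,\ \ell^w+\ell^{-y}/2]\qquad\text{and}\qquad[\ell^{-w}/2,\ \ell^{-w}+\ell^y/2],$$
respectively. So a step at most doubles $\kappa$. If $w=s$ then $y$ follows $t$, and if $w=t$ then $y$ follows $s$. By Lemma 2.3 the defect grows by a factor of at most 6.

Perform $400D$ sweeps, each with one step at every $w$. Choose $\kappa$ so that its final value $\kappa'$ is at most $1/200$.

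The number $q(2w)$ stays in $[0,2D]$, and $\min_y\tau^{wy}$ never increases. Hence this minimum ends at most $1/100$. For the final vector $p$, (4) gives $p+\kappa'\mathbf 1\in P_d$. Put $\bar p=\Phi(p+\kappa'\mathbf 1)$. With $y$ attaining the final minimum for $w$,
$$p(w)+\kappa'\ \ge\ \bar p(w)\ \ge\ d(w,y)-p(y)-\kappa'\ \ge\ p(w)-\tfrac1{100}-2\kappa'.$$
Together with (4), this proves (iii). Q.E.D.

We now define the rounding $R(q)$. A *base* is any vertex $z=[\bar p]_\lambda$ with $1/2<\lambda<3/4$. Relative to $z$, a pair $w,w'\in Z$ *selects* a neighbor $A$ if $N_w\cap N_{w'}=\{A\}$. Here $w=w'$ is allowed. Put
$$Y(w,w')=\tfrac12\bigl(d(z,w)+d(z,w')-\bar q(w+w')\bigr).$$
The *height* $h(A)$ of an upper neighbor $A$ is the largest $Y$ among the pairs selecting it.

Let $A_1,A_2$ have the two largest heights $h_1\ge h_2$, taking missing heights to be $-\infty$. Let $\chi(h)=\min(1,\max(0,8h-1))$ and $\chi_i=\chi(h_i)$. Define
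$$R(q)=(1-\chi_1)\,d(z,\cdot)+(\chi_1-\chi_2)\,d(A_1,\cdot)+\chi_2\,d(z',\cdot),\tag{8}$$
where $z'$ is the top of the cell with bottom $z$ and sides $A_1,A_2$.

LEMMA 2.5. *That cell exists whenever $\chi_2>0$. The point $R(q)\in T$ does not depend on the base, and $R(q^z)=d(z,\cdot)$. Along a $\kappa$-curve, $R$ is continuous and piecewise linear, with speed $O(\max_\sigma\ell^\sigma)$.*

PROOF. Write $\bar p$ as in (1), in a cell $Q$. Its values at $o,o',y_1,y_k$ $(k\ne1)$ are
$$a+b,\qquad 2-a-b,\qquad 1-a+b,\qquad 1+a-b.$$
Replacing $\bar q(w+w')$ by $\bar p(w)+\bar p(w')$ changes $Y$ by at most $1/32$. The resulting *exact value* depends only on the gates of $w,w'$ in $Q$. The gates also determine $N_w\cap Q$ and $N_{w'}\cap Q$.

Substitution shows that a pair selecting an upper neighbor has exact value at most zero, except in these cases:

| Base | Gates | Selected neighbor | Exact value |
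|---|---|---|---|
| $o$ | $o',y_1$ | $y_1$ | $a$ |
| $o$ | $y_1,y_1$ | $y_1$ | $a-b$ |
| $o$ | $o',y_k$ | $y_k$ | $b$ |
| $y_1$ | $o',y_k$ | $o'$ | $b$ |
| $y_1$ | $o',o'$ | $o'$ | $a+b-1$ |

By (F2), every pair in the first, third, or fourth row does select the indicated neighbor. In a one-edge cell only the second row occurs, and the pair $y_1,y_1$ selects $y_1$. Consequently $\chi_2>0$ implies that $z=o$ and that $A_1,A_2$ are sides of $Q$.

If $o'$ is a base, then $b>1/2$, and every base gives $R(q)=d(o',\cdot)$.

It remains to compare $o$ and $y_1$ when both are bases. Then $1/2<a<3/4$. In a one-edge cell both give $d(y_1,\cdot)$. Otherwise let $h^*$ be the largest $Y$ among pairs with gates $o',y_k$, $k\ne1$. It is the same for both bases, because
$$d(o,o')+d(o,y_k)=3=d(y_1,o')+d(y_1,y_k).$$
From base $o$ we have $\chi(h(y_1))=1$ and $\max_{k\ne1}\chi(h(y_k))=\chi(h^*)$. From base $y_1$ we have $\chi(h(o'))=\chi(h^*)$, since $a+b-1<b-1/4$. Thus both bases give
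$$R(q)=(1-\chi(h^*))\,d(y_1,\cdot)+\chi(h^*)\,d(o',\cdot).$$

For $q=q^z$, Lemma 2.4 gives $\bar p(z)\le1/32$. Hence $z$ is a base, every $Y$ is zero, and $R(q^z)=d(z,\cdot)$.

Finally, a base obtained with $\lambda\ne a,b$ remains a base nearby. So $R$ is locally given by (8) with a fixed $z$, and the last assertion follows from (5). Q.E.D.

The next lemma is the central one. It says that a curve of small defect is rounded to an almost shortest curve.

LEMMA 2.6. *Along a $\kappa$-curve with $(s,t)$-defect at most $\eta$, the length of the rounded curve is at most the net increase of its coordinate $R(s)$, plus $O(\eta)$.*

PROOF. Pass to the curve $\bar q$. In this proof $\tau$, the rates, and $\eta$ refer to that curve. Let $W$ be the sum of $\ell^w$ over the vertices following $s$, plus the sum of $\ell^{-w}$ over those following $t$. By Lemma 2.3, $\int W=O(\eta)$. It suffices to prove, at almost every time,
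$$\|\dot R\|\le\dot R(s)+O(W).\tag{9}$$

Inequality (9) holds whenever all rates are $O(W)$. This covers two situations.

First, if $\eta>1/16$, enlarge $\eta$ by a constant factor so that $3\eta\ge2D+1$. Then every vertex follows both $s$ and $t$.

Second, suppose that some $w$ follows both. Add (6) for $w-\rho$ to (6) for $(-w)-(-\rho)$. The left sides cancel, and $\ell^\rho\le4(\ell^w+\ell^{-w})\le4W$ for every $\rho$.

So assume that $\eta\le1/16$ and that no vertex follows both. Then $\bar p(s)+\bar p(t)-d(s,t)\le1/8$. This is the average over $\lambda$ of the nonnegative integer $d([\bar p]_\lambda,s)+d([\bar p]_\lambda,t)-d(s,t)$. We may therefore choose a base $z$ at which $s$ and $t$ are opposite.

Three observations will be used. Each also holds with $s$ and $t$ interchanged and the curve reversed.

(I) *If $w$ is opposite to $t$ and $w'$ is opposite to $s$, then $Y(w,w')<1/8$.* By (3),
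$$\bar q(w+w')\ge\bar q(w'-t)+d(w,t)\ge\bar q(-s-t)+d(w',s)+d(w,t).$$
The last expression equals $d(z,w)+d(z,w')-\tau^{st}$.

(II) *If $w$ is opposite to $t$ and $Y(s,w')\le Y(w,w')$, then $w$ follows $s$.* Apply (3) with $\beta=w'-t$, once for $w+t$ and once for $s+t$. This gives
$$2Y(s,w')-2Y(w,w')\ge\tfrac12\tau^{wt}-\tfrac32\tau^{st}.$$

(III) *If $w$ follows $s$, then $\dot Y(w,w')\le W$. If $w$ follows $t$, then $\dot Y(w,w')\ge-W$.* This is immediate from (6).

Let $A$ be an upper neighbor of height greater than $1/8$, attained by $w,w'$. If $A\notin N_t$, then $t$ is opposite to $w$ or to $w'$. Otherwise $N_t,N_w,N_{w'}$ would be three corners meeting pairwise in different vertices, contrary to (F2). The same holds for $s$. Since $N_s\cap N_t=\emptyset$, there are three cases.

*Case 1. $A\in N_s$.* Say $w$ is opposite to $t$. If $s,w'$ selects $A$, then $w$ follows $s$ by (II). Otherwise $N_s$ and $N_{w'}$ share two vertices and are equal. Then $w'$ is opposite to $t$ and $s,w$ selects $A$, so $w'$ follows $s$. Either way $\dot h(A)\le W$.

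*Case 2. $A\in N_t$.* Symmetrically, $\dot h(A)\ge-W$.

*Case 3. $A\notin N_s\cup N_t$.* By (I), one member of the pair, say $w$, is opposite to both $s$ and $t$, and $w'$ is opposite to neither. Thus $s,w'$ selects some $B_s$, and $t,w'$ selects some $B_t$. The corner $N_{w'}$ contains the three different vertices $A,B_s,B_t$. It is therefore the set of sides of a cell with bottom $z$, so $B_s$ and $B_t$ are upper neighbors. By (II),
$$h(B_s)\le h(A)\ \Rightarrow\ w\text{ follows }s,\qquad h(B_t)\le h(A)\ \Rightarrow\ w\text{ follows }t.\tag{10}$$

Now differentiate (8):
$$\dot R=\dot\chi_1\,\bigl(d(A_1,\cdot)-d(z,\cdot)\bigr)+\dot\chi_2\,\bigl(d(z',\cdot)-d(A_1,\cdot)\bigr).$$
Both vectors in parentheses have entries $\pm1$. Let $\epsilon_1,\epsilon_2$ be their entries at $s$. To prove (9), it suffices to show $\epsilon_i\dot h_i\ge-W$ whenever $h_i>1/8$.

For $A_1$, Case 3 is impossible, since (10) would make $w$ follow both $s$ and $t$. In Case 1 we have $\epsilon_1=-1$, and in Case 2 we have $\epsilon_1=1$. Both are as required.

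For $A_2$, let $Q$ be the cell with bottom $z$ and sides $A_1,A_2$. By (F1), $\epsilon_2=-1$ exactly when $N_s$ contains a side of $Q$ other than $A_1$. By (F2), a set $N_y$ containing two sides contains them all.

- In Case 1, $\epsilon_2=-1$, as required.
- In Case 2, suppose $\epsilon_2=-1$. The disjoint sets $N_s,N_t$ then each contain a side other than $A_1$, so neither contains $A_1$. This puts $A_1$ in Case 3, which is impossible. Hence $\epsilon_2=1$.
- In Case 3 with $\epsilon_2=-1$, we have $B_s\ne A_1$. Otherwise $N_s$ would contain two sides, and hence $A_2$. So $h(B_s)\le h_2$, and (10) and (III) give $\dot h_2\le W$.
- In Case 3 with $\epsilon_2=1$, we have $B_t\ne A_1$. Otherwise $N_{w'}$ would be the set of sides of $Q$, and $B_s$ would be a side other than $A_1$. So $h(B_t)\le h_2$, and $\dot h_2\ge-W$.

Q.E.D.

LEMMA 2.7. *There is a constant $C\ge1$ such that every stable state satisfies*
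$$\mathrm{OPT}\ \le\sum_{e=(u,v)}c_e\|R(q_u)-R(q_v)\|\ \le\ F(X)+C\sum_jX_j\ell_j.$$

PROOF. At terminals $R(q_v)=d(z_v,\cdot)$. With the displayed edge lengths, every path between terminals is therefore at least as long as its weight. This proves the first inequality.

For the second, take the decomposition of Lemma 2.1. Let $\ell(P)$ be the sum of $\ell_j$ over the edge and rule variables used by $P$. Then
$$\sum_Pf(P)\ell(P)\le2\sum_jX_j\ell_j.$$
By Lemma 2.2, each $P$ defines a $\kappa$-curve. It suffices to bound its rounded length by $\operatorname{val}(P)+O(\ell(P))$.

On a cycle of $s$-flow, integrating (6) gives $\int\ell^\rho\le4\int\ell^s$ for every $\rho$. Lemma 2.5 gives the bound.

Consider an $(s,t)$-walk. At its joining vertex $\tau^{st}\le2\ell(P)$. This follows from (7) at an inner vertex, and from $t=z_v$ at a terminal $v$. On the $s$-path,
$$\dot\tau^{st}\ge\ell^{-t}/2-2\ell^s,\qquad\tau^{st}\ge0,\qquad\int\ell^s\le\ell(P).$$
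Hence $\tau^{st}$ and $\int\ell^{-t}$ are $O(\ell(P))$ there. The $t$-path is symmetric. So the walk has defect $O(\ell(P))$, and Lemma 2.6 applies.

If the walk runs from terminal $u$ to terminal $v$, the net increase of $R(s)$ is
$$d(z_v,s)-d(z_u,s)=\operatorname{val}(P)+\tau^{st}(q_v),$$
which gives the bound.

Suppose instead that an end is bought, say the $s$-end. There (7) gives $p(s)\ge D-\ell(P)$, and (4) gives $\tau^{st}\ge1-\ell(P)$. Thus $\ell(P)=\Omega(1)$. Both $\operatorname{val}(P)$ and the increase of $R(s)$ are bounded by constants, so the bound holds again. Q.E.D.

**2.4 FINDING AUGMENTING CYCLES.** We use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg [2, Section 3], in the following form.

*A graph with $O(m)$ arcs has gains and positive lengths. The absolute gains, the lengths, and the inverse lengths are at most $2^{\operatorname{polylog}m}$. For some $\Lambda=m^{o(1)}$, and given parameters $\zeta,g,\varepsilon>0$, a deterministic data structure implicitly maintains a circulation under these operations:*

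*(a) Read the flow on an arc, or change its gain and length.*

*(b) Either certify that no circulation has ratio of gain to length greater than $\Lambda\zeta$, or add a circulation of gain $g$ and length at most $g/\zeta$.*

*After (b) it reports arcs, so that on each unreported arc the length times the change of flow since its last report or update is at most $\varepsilon$. Initialization takes $m^{1+o(1)}$ time. Each operation and report takes amortized $m^{o(1)}$ time, and $k$ additions cause at most $m^{o(1)}kg/(\zeta\varepsilon)$ reports.*

Choose $L=O(\log m)$ larger than the number of halvings of $\nu$ and than a sufficiently large multiple of $\log m$. Put $\alpha=1/(CL)$. Initially $\Psi\le3N$, and each augmentation will decrease $\Psi$.

At a stable state, Lemma 2.7 gives
$$(\mathrm{OPT}-F)/\nu\le C\alpha\sum_jX_j^{-\alpha}\le\Psi/L.$$
So halving $\nu$ multiplies $\Psi$ by at most $1+1/L$. Hence $\Psi\le9N$ throughout, and its total increase is $O(N)$. In particular, the final state has $\mathrm{OPT}-F\le9N\nu\le\delta$.

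The bound on $\Psi$ gives $X_j\ge(9N)^{-1/\alpha}$. It also gives $X_j\le m^{O(1)}$, because a walk with a bought end loses at least two units of value. Thus $X_j^\alpha\le2$, and the gains and lengths lie in the permitted range.

For each value of $\nu$, initialize the solver with
$$\zeta=\frac{\kappa_0}{4\Lambda},\qquad g=\frac{\nu\alpha\zeta^2}{100},\qquad\varepsilon=\frac{\nu\alpha\zeta}{C'},$$
where $C'$ is a large constant.

The variables and arcs belonging to one network edge, or to one inner vertex, form a block of constant size. When an arc is reported, recompute its whole block. Since $\ell_jX_j\ge\nu\alpha/2$, each stored variable then stays within a factor $1\pm\zeta/100$ of its true value. Each stored gain and length is in error by at most $3\zeta/100$ times the length. A certificate from (b) therefore implies stability, even with $\kappa_0/2$ in place of $\kappa_0$.

An augmentation has true gain at least $0.9g$. Its length is at most $g/\zeta$, so it changes each variable by a relative amount of at most $3\zeta/100$. In particular the variables stay positive. The second-order term of $\nu\Psi$ is at most
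$$2\sum_j\ell_j|\Delta X_j|\,\frac{|\Delta X_j|}{X_j}\le0.1g.$$
Thus $\Psi$ decreases by at least $g/(2\nu)=\alpha\zeta^2/200=m^{-o(1)}$. There are $m^{1+o(1)}$ augmentations and reports in all. With Lemma 2.1, we have proved the following.

THEOREM 2.1. *For a fixed rational metric of dimension at most two, a $\delta$-optimal multiflow can be found deterministically in $m^{1+o(1)}$ time.*

**2.5 ARBITRARY WEIGHTS.** Now let $\mu$ be any weight of dimension at most two. After scaling, (F5) lets us regard $T_\mu$ as a subset of $T$. We use the standard duality [21]: $\mathrm{OPT}(\mu)$ is the minimum of $\sum_{e=(u,v)}c_e\xi(u,v)$ over metrics $\xi$ on $V$ with $\xi\ge\mu$ on $S$.

Put $K=2|S|+1$. Consider all placements of the terminals at points (1) for which $a$ and $b$ are multiples of $1/K$. They induce a fixed finite list of rational metrics of dimension at most two. Find a $(\delta/K)$-optimal multiflow for each. Let $F^1,F^2,\dots$ be their vectors of values $(F_{st})$.

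LEMMA 2.8. *For every metric $\xi\ge\mu$ on $S$, some $F^i$ satisfies $\langle F^i,\xi\rangle\ge\mathrm{OPT}(\mu)-\delta$.*

PROOF. Put $p_s=\Phi(\xi(s,\cdot))\in T_\mu$ and $\xi'(s,t)=\|p_s-p_t\|$. Nonexpansiveness gives $\xi'\le\xi$. Since $p_s(s)=p_t(t)=0$, we have $p_s(t)\ge\mu(s,t)$, and so $\xi'\ge\mu$.

View the $p_s$ in $T$. Their coordinates $a,b$ divide $(0,1)$ into at most $K$ intervals. On the $j$th interval, the placement $s\mapsto[p_s]_\lambda$ induces a fixed metric $\xi_j$. By (2), $\xi'=\sum_j\lambda_j\xi_j$, where the $\lambda_j$ are the interval lengths.

Move the division points to distinct multiples of $1/K$, keeping their order. The new placement induces a listed metric $\xi''=\sum_j\lambda_j''\xi_j$, with every $\lambda_j''\ge1/K$.

By duality and injectivity, this placement extends to a map $V\to T$ whose total capacity times length is at most $\mathrm{OPT}(\xi'')$. Rounding that map by (2) gives
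$$\sum_j\lambda_j''\,\mathrm{OPT}(\xi_j)\le\mathrm{OPT}(\xi'').$$
Hence the multiflow computed for $\xi''$ is $\delta$-optimal for every $\xi_j$. Its vector $F^i$ satisfies
$$\langle F^i,\xi\rangle\ge\sum_j\lambda_j\,\mathrm{OPT}(\xi_j)-\delta\ge\mathrm{OPT}(\xi')-\delta\ge\mathrm{OPT}(\mu)-\delta.$$
Q.E.D.

By the minimax theorem, one convex combination $\bar F$ of the $F^i$ satisfies the inequality of Lemma 2.8 for all metrics $\xi\ge\mu$. By duality, the complete graph on $S$ with capacities $\bar F$ then has a multiflow of $\mu$-value at least $\mathrm{OPT}(\mu)-\delta$.

The combination and this multiflow are found by a linear program of constant size. Replace each use of an edge $st$ by the corresponding fraction of the combined $s$–$t$ flow in the original network. This takes $O(m)$ time and respects the capacities.

Finally, the denominator of $\mathrm{OPT}(\mu)$ is bounded in terms of $\mu$ [9]. A sufficiently small constant $\delta$ therefore determines it exactly.

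THEOREM 2.2. *Let $\mu$ be a fixed weight of dimension at most two. For polynomially bounded integer capacities and $\delta\ge m^{-O(1)}$, the exact value $\mathrm{OPT}(\mu)$ and a $\delta$-optimal multiflow can be found deterministically in $m^{1+o(1)}$ time.*

**2.6 MINIMUM 0-EXTENSIONS.** Given a frame and positions $z_v$ for the terminals, the *minimum 0-extension problem* [18] asks for positions of all inner vertices that minimize $\sum_{e=(u,v)}c_e\,d(z_u,z_v)$. For $\Gamma=K_2$ it is the minimum cut problem.

COROLLARY 2.9. *For a fixed frame and polynomially bounded integer capacities, a minimum 0-extension can be found deterministically in $m^{1+o(1)}$ time.*

PROOF. Run the algorithm of Section 2.2 with $\delta=1/2$. The potentials of Lemma 2.2 come from one shortest path computation with negative costs, which takes almost-linear time [2, 3]. The spare factor of two in Section 2.4 allows the costs to be rounded to polylogarithmically many bits.

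By Lemma 2.7, the points $R(q_v)$ have total cost at most $\mathrm{OPT}+1/2$. By (2), so do the vertices $[R(q_v)]_\lambda$ for some $\lambda$, which is found by sorting the coordinates. Every extension has integer cost at least $\mathrm{OPT}$, so this one is minimum. Q.E.D.

## 3. Weights of Dimension at Least Three

**3.1 DEFINITIONS AND BASIC PROPERTIES.** We take linear programming in the following form.

*LE.* An integer system $Ax=b$ has size $N$, counting its rows, columns, and nonzero entries. All entries have absolute value at most $U=N^{O(1)}$. Given $\varepsilon\ge N^{-O(1)}$, either find $x\in[0,U]^n$ with $\|Ax-b\|\le\varepsilon$, or report correctly that the box contains no exact solution.

Slack variables bring inequalities and a bound on the objective into this form. This is the polynomially bounded setting of [7].

Call a flow problem *LP-hard* if LE reduces to it in $\tilde O(N)$ time, with $\tilde O(N)$ edges, polynomially bounded integer capacities, and inverse polynomial accuracy.

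LEMMA 3.1. *If $\mu$ has dimension at least three, there are six terminals $s_i,t_i$ $(i=1,2,3)$ and positive numbers $p(\cdot)$ on them such that $p(s_i)+p(t_i)=\mu(s_i,t_i)$, while $p(u)+p(v)>\mu(u,v)$ for every other pair among the six.*

PROOF. Take $p$ in the relative interior of a face of $T_\mu$ of dimension at least three. Join $u$ to $v$ when $p(u)+p(v)=\mu(u,v)$, allowing loops. Since $p$ is minimal, no terminal is isolated.

The dimension of the face is the number of bipartite components of this graph. Choose one edge in each of three such components. These components have no loops, so $p$ is positive on them. Q.E.D.

LEMMA 3.2. *LE reduces to the case of a 0–1 matrix with $O(N\log U)$ nonzero entries and variables in $[0,M]$, where $M=U^2$. Errors grow by a polynomial factor.*

PROOF. We use binary expansion, as in [15, 7], and assume $U\ge2$. Enforce $x_j\le U$ by a slack variable. Introduce variables for $2^kx_j$, $k\le\log_2U$, using the equations $y'=y$ and $y''=y+y'$ for each doubling. Every equation can now be written with coefficients $0,\pm1$.

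For each variable $y$, add a variable $\bar y$ with $y+\bar y=M$, and replace $-y$ by $\bar y-M$. An error of $\theta$ in the new equations causes an error of at most $(NU)^{O(1)}\theta$ in the original ones. Q.E.D.

**3.2 FROM LINEAR EQUATIONS TO THREE COMMODITIES.** Take the system of Lemma 3.2. Let equation $i$ contain $k_i$ variables. We may assume $0\le b_i\le k_iM$, since otherwise there is no solution.

We build a bipartite graph whose nodes have *quotas* for three colors. The use of one cycle for each variable comes from [6].

(a) A variable with $k$ occurrences has $2k$ *main nodes* in a cycle, each with quotas $(M,M,M)$. Consecutive main nodes are joined by paths of three edges. Both inner nodes of a path have quotas $(M,M,0)$, or both have quotas $(M,0,M)$. These two kinds of path alternate around the cycle. The main nodes lie alternately on the left and on the right.

(b) Equation $i$ has one left node and one right node, each with quotas $(0,b_i,k_iM-b_i)$.

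(c) Each occurrence of a variable uses one left and one right main node. Each is joined to the node of that equation on the other side.

The quotas at a node sum to $M$ times its degree. For each color $i$, the left and right quotas have the same total $D_i$. A *coloring* divides $M$ units on each edge among the three colors so that all quotas are met.

LEMMA 3.3. *A coloring exists if and only if the system has a solution. If all quotas and edge totals are met within $\theta$, a solution with error $N^{O(1)}\theta$ can be read off in linear time.*

PROOF. On a path of the first kind, the three edges must carry
$$(x,M-x,0),\qquad(M-x,x,0),\qquad(x,M-x,0)$$
for some $x\in[0,M]$. An edge to an equation carries no color 1. So at the next main node, the path of the second kind begins with $(M-x,0,x)$, and the equation edge carries $(0,x,M-x)$.

The same $x$ therefore recurs around the whole cycle. The quotas of the equation nodes say exactly that these values solve the system.

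Each deduction is an addition or subtraction along the cycle. Hence errors accumulate at most linearly around a cycle, and linearly in an equation. Q.E.D.

Now take the terminals of Lemma 3.1, leaving any others isolated. Join $s_i$ to each left node and $t_i$ to each right node by an edge whose capacity is that node's quota for color $i$. Omit edges of capacity zero. Give the bipartite edges capacity $M$.

The edges form three layers, each of total capacity $\Delta=D_1+D_2+D_3$. Each layer separates all the $s_i$ from all the $t_i$. Put $F^*=\sum_i\mu(s_i,t_i)D_i$. A coloring gives a multiflow of value $F^*$.

Conversely, every multiflow has value
$$\sum_up(u)\sum_vF_{uv}-\sum_{\{u,v\}}\bigl(p(u)+p(v)-\mu(u,v)\bigr)F_{uv}\ \le\ F^*.$$
Suppose that its value is at least $F^*-\delta$. By Lemma 3.1, the pairs other than $s_it_i$ carry $O(\delta)$, and $F_{s_it_i}\ge D_i-O(\delta)$.

Every $s_i$–$t_i$ path has at least three edges, and the network has total capacity $3\Delta$. So all but $O(\delta)$ of these flows runs on paths of exactly three edges. Their amounts on the middle layer meet all quotas and edge totals within $O(\delta)$. Lemmas 3.2 and 3.3 then solve LE. If a $\delta$-optimal multiflow has value below $F^*-\delta$, the system has no solution.

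THEOREM 3.1. *For every fixed weight of dimension at least three, finding a $\delta$-optimal multiflow is LP-hard.*

*Note.* Weight 1 on three disjoint pairs, and 0 elsewhere, has a cube as its tight span. Thus maximum three-commodity flow in undirected networks is LP-hard.

## 4. Flow with Requirements

Let $H$ be a fixed graph on $S$. Given polynomially bounded integer requirements $r_{st}\ge0$ on its edges, we ask whether some multiflow has $F_{st}\ge r_{st}$ for all of them. If so, we ask for one with $F_{st}\ge r_{st}-\delta$.

If $H$ has three disjoint edges, use the network of Section 3.2, with requirements $D_1,D_2,D_3$ on these edges and zero elsewhere. The same argument proves LP-hardness.

Suppose that $H$ has no three disjoint edges. By Lemma 3.1, every weight supported on $H$ has dimension at most two.

The edges of $H$ are covered by two stars, a star and a triangle, two triangles, or $K_5$. In these cases, feasibility is known to be characterized by the inequalities arising from maps of $V$ into finitely many fixed integer metrics [21, 16, 10]. Restricting those metrics to $H$ gives a fixed finite set $\mathcal W$ of weights such that, in every network, the feasible requirements form the polytope
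$$\Pi=\{r\ge0:\ \langle w,r\rangle\le\mathrm{OPT}(w)\text{ for all }w\in\mathcal W\}.$$
Theorem 2.2 computes these right sides exactly, and so decides feasibility.

To construct the flow, consider a vertex $r^*$ of $\Pi$ with support $J$. Restricted to $J$, the inequalities from $\mathcal W$ that are tight at $r^*$ determine it uniquely. Let $w^*$ be the sum of their weights, set to zero outside $J$.

Take a $\delta'$-optimal multiflow for $w^*$ and discard its commodities outside $J$. It satisfies each of those inequalities with slack at most $\delta'$. Their coefficients come from a fixed finite set, so its vector of values is within $O(\delta')$ of $r^*$.

Only finitely many weights $w^*$ can arise, independently of the network. Solve all of them, with $\delta'$ a small constant multiple of $\delta$. A convex combination of the results, found by a linear program of constant size, meets any feasible requirements within $\delta$.

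THEOREM 4.1. *Let $H$ be a fixed demand graph, and let capacities and requirements be polynomially bounded integers. If $H$ has no three disjoint edges, feasibility can be decided exactly, and feasible requirements can be met within any inverse polynomial, in deterministic $m^{1+o(1)}$ time. Otherwise the problem is LP-hard.*

## 5. Conclusions

For fixed weights in undirected networks, there is no intermediate case between almost-linear time and linear programming. Table I collects the results.

**TABLE I. Undirected networks with polynomially bounded integer capacities**

| Problem (weight, demand graph, or frame fixed) | Condition | Complexity |
|---|---|---|
| Maximum weighted multiflow | dimension at most two | $m^{1+o(1)}$ |
| Maximum weighted multiflow | dimension at least three | LP-hard |
| Flow with requirements | no three disjoint demands | $m^{1+o(1)}$ |
| Flow with requirements | three disjoint demands | LP-hard |
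| Minimum 0-extension | any frame | $m^{1+o(1)}$ |

The optimum values, feasibility decisions, and 0-extensions are exact. The flows obey the capacities exactly, but are optimal only to inverse polynomial accuracy. The constants grow rapidly with the frame. We have not shown how to obtain exactly optimal flows in the same time, or how to treat a weight that is part of the input.

## REFERENCES

1. VAN DEN BRAND, J., AND ZHANG, D. Faster high accuracy multi-commodity flow from single-commodity techniques. FOCS 2023; arXiv:2304.12992.
2. CHEN, L., KYNG, R., LIU, Y. P., MEIERHANS, S., AND PROBST GUTENBERG, M. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow. STOC 2024; arXiv:2311.18295.
3. CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., AND SACHDEVA, S. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022; arXiv:2203.00671.
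4. CHEN, L., AND YE, M. High-accuracy multicommodity flows via iterative refinement. arXiv:2304.11252.
5. CHEPOI, V. Graphs of some CAT(0) complexes. *Adv. Appl. Math. 24* (2000), 125–179.
6. DE LOERA, J. A., AND ONN, S. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim. 17* (2006), 806–821.
7. DING, M., KYNG, R., AND ZHANG, P. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP 2022; arXiv:2201.11587.
8. DRESS, A. W. M. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Adv. Math. 53* (1984), 321–402.
9. HIRAI, H. Tight spans of distances and the dual fractionality of undirected multiflow problems. *J. Combin. Theory B 99* (2009), 843–868.
10. HIRAI, H. Metric packing for $K_3+K_3$. *Combinatorica 30* (2010), 295–326.
11. HIRAI, H. Folder complexes and multiflow combinatorial dualities. *SIAM J. Discrete Math. 25* (2011), 1119–1143.
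12. HIRAI, H. The maximum multiflow problems with bounded fractionality. *Math. Oper. Res. 39* (2014), 60–104.
13. HU, T. C. Multi-commodity network flows. *Oper. Res. 11* (1963), 344–360.
14. IBARAKI, T., KARZANOV, A. V., AND NAGAMOCHI, H. A fast algorithm for finding a maximum free multiflow in an inner Eulerian network and some generalizations. *Combinatorica 18* (1998), 61–83.
15. ITAI, A. Two-commodity flow. *J. ACM 25* (1978), 596–611.
16. KARZANOV, A. V. Half-integral five-terminus flows. *Discrete Appl. Math. 18* (1987), 263–278.
17. KARZANOV, A. V. Polyhedra related to undirected multicommodity flows. *Linear Algebra Appl. 114/115* (1989), 293–328.
18. KARZANOV, A. V. Minimum 0-extensions of graph metrics. *European J. Combin. 19* (1998), 71–101.
19. KARZANOV, A. V. Metrics with finite sets of primitive extensions. *Ann. Combin. 2* (1998), 211–241.
20. KARZANOV, A. V. A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations. *Combinatorica 18* (1998), 549–568.
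21. SCHRIJVER, A. *Combinatorial Optimization*, Part VII. Springer, 2003.
22. SHERMAN, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.
23. SLEATOR, D. D., AND TARJAN, R. E. A data structure for dynamic trees. *J. Comput. System Sci. 26* (1983), 362–391.
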